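# A function and its negative can both be perfectly quadratized with 1 auxiliary variable in only 3 cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dattani and Chau showed that every function of 4 binary variables has a perfect quadratization with 1 auxiliary variable. We determine how far such a statement can be extended. For any number of variables, we classify the functions $f$ for which both $f$ and $-f$ have a 1-auxiliary perfect quadratization. Up to quadratic terms and symmetry there are three cases: the 4-variable functions, the sums of cubic terms that contain a common pair of variables, and the multiples of one exceptional 5-variable function. It follows that a cubic function can be quadratized with 1 auxiliary variable if and only if every two of its cubic terms share two variables, whatever their coefficients. We also determine exactly when a 1-auxiliary quadratization is unique, which answers a question of Dattani and Chau. Finally, we show that 4 auxiliary variables suffice for all 5-variable functions.

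## I. Introduction

A *perfect quadratization* of $f:\{0,1\}^n\to\mathbb R$ is a quadratic function of the original variables and some auxiliary binary variables, whose minimum over the auxiliary variables equals $f$ at every point. All quadratizations in this paper are perfect. They allow solvers for quadratic problems to be applied to problems of higher degree [1]. Each auxiliary variable doubles the search space, so it matters how much a single one can do.

One auxiliary variable is enough for a negative monomial of any degree [2,3]. A positive monomial of degree $d\ge3$ needs exactly $\lceil\log_2d\rceil-1$ of them [4], so the signs of the coefficients matter. Two methods handle several terms at once with *arbitrary* coefficients:

- Rosenberg's substitution [5] handles any number of cubic terms that contain a common pair of variables. The "star tuples" of Montúfar and Rauh [6] are a related construction.
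- The theorem of Dattani and Chau [7] handles all five super-quadratic terms in 4 variables.

The second method was found more than forty years after the first, which raises the question of whether further ones have been missed. To our knowledge, the known lower bounds do not answer it. They concern monomials and other structured or symmetric functions [4,8], or generic functions with more coefficients than a quadratization has parameters [9]. The closest earlier classification is that of the minimal quadratizations of a single negative monomial, by Anthony, Boros, Crama and Gruber [9].

A method that accepts arbitrary coefficients must handle $-f$ whenever it handles $f$. We show that this requirement alone leaves only the two known methods and one exceptional function. In particular, there is no other set of terms that 1 auxiliary variable can always quadratize.

## II. Results

We use spins $s_i=2b_i-1$ and the standard device of an extra spin $s_0$. Write $f$ as a multilinear polynomial in $s_1,\dots,s_n$ and multiply each monomial of odd degree by $s_0$. This gives a function $F$ on $\{\pm1\}^{n+1}$ that is *even*, meaning $F(-s)=F(s)$, and that equals $f$ when $s_0=1$. We write $F\equiv G$ when $F-G$ has degree at most 2. The elementary symmetric polynomial of degree $d$ is denoted by $e_d$.

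**Theorem 1: Both $f$ and $-f$ can be quadratized with 1 auxiliary variable if and only if one of the following holds.**

1. **$F\equiv G$ for an even function $G$ of at most five spins.**
2. **$F\equiv s_is_js_kL$ for three distinct spins $s_i,s_j,s_k$ and a linear form $L$.**
3. **$F\equiv c\,y\,(e_3(x)-e_5(x))$, where $c\in\mathbb R$ and $x_1,\dots,x_5,y$ are six distinct spins, each possibly flipped.**

Table I gives a representative of each case in the original variables. The other members of the case arise by permuting and flipping $s_0,\dots,s_n$.

*Table I. The three cases, up to quadratic terms.*

| Case | Representative | Free coefficients | Quadratization |
|---|---|---|---|
| 1 | any function of $b_1,b_2,b_3,b_4$ | $5$ | Lemma 1 |
| 2 | $b_1b_2(\alpha_3b_3+\dots+\alpha_nb_n)$ | $n-2$ | Lemma 2 |
| 3 | $\alpha\,(e_4-2e_5)(b_1,\dots,b_5)$ | $1$ | Lemma 3 |

A quadratic function with one auxiliary spin $s_a$ has the form $Q-s_a(u_0+\sum_iu_is_i)$, where $Q$ does not involve $s_a$. Minimizing over $s_a$ shows that the 1-auxiliary quadratizations of $f$ correspond bijectively to the vectors $u\in\mathbb R^{n+1}$ with

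$$F\equiv-|u\cdot s|.\tag{1}$$

We call $u$ the *coupling vector* and write $\|u\|=\sum_i|u_i|$. Flipping the auxiliary variable replaces $u$ by $-u$.

**Theorem 2: Let $f$ be a function of $n\ge1$ variables that has a 1-auxiliary quadratization with coupling vector $u$. If $|u_i|+|u_j|<\frac12\|u\|$ for all $i\ne j$, then this is its only 1-auxiliary quadratization, up to flipping the auxiliary variable. Otherwise it has infinitely many.**

**Theorem 3: Every 5-variable function can be quadratized with 4 auxiliary variables.**

Lemmas 1–3 give the constructions for Theorem 1, and Lemmas 4–7 show that there are no other cases. Each case is closed under negation, so in the constructions it is enough to solve Eq. 1.

Call $u$ *balanced* if $|u_i|+|u_j|\le\frac12\|u\|$ for all $i\neq j$. If $u\ge0$ is balanced, then $u\cdot s\ge0$ whenever at most two spins are negative.

---

**Lemma 1: Every even function of five spins satisfies Eq. 1 for some $u$.**

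This is the theorem of [7]. We include a short proof, which uses only their first formula, rewritten in spins.

*Proof:* Number the spins $1,\dots,5$. Then $F\equiv\sum_ic_i\prod_{j\ne i}s_j$. Flipping $s_i$ and $s_j$ changes the signs of $c_i$ and $c_j$ only. Apply an even number of flips so as to maximize $C=\sum_ic_i$. Then $c_i+c_j\ge0$ for all $i\ne j$.

Put $u_i=2\sum_{j\ne i}c_j\ge0$. Then $\|u\|=8C$ and

$$u_i+u_j=\tfrac12\|u\|-2(c_i+c_j),\tag{2}$$

so $u$ is balanced. Hence $|u\cdot s|$ is $u\cdot s$ times the majority of the five spins, which is $(3e_1-e_3+3e_5)/8$. In this product, the coefficient of $\prod_{j\ne i}s_j$ is $(4u_i-\|u\|)/8=-c_i$. ∎

---

**Lemma 2: Every function in case 2 satisfies Eq. 1 for some $u$. Conversely, if $|u\cdot s|$ equals $u\cdot s$ times the majority of three fixed spins, then $|u\cdot s|$ is in case 2.**

*Proof:* The majority of $s_i,s_j,s_k$ is $(s_i+s_j+s_k-s_is_js_k)/2$. Its product with $u\cdot s$ is $\equiv-\frac12s_is_js_k\,(u\cdot s)$, which proves the second statement. For the first, take $u\cdot s=M(s_i+s_j+s_k)+2L$ with $M\ge2\max|L|$. This is essentially Rosenberg's substitution [5]. ∎

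---

**Lemma 3: For five spins $x$ and a sixth spin $y$,**

$$8\,|e_1(x)\pm2y|=e_1(x)^2+15\pm y\,\big(5e_1(x)-e_3(x)+e_5(x)\big).$$

**Hence every function in case 3 satisfies Eq. 1 for some $u$.**

*Proof:* Both sides are even, so we may assume $e_1>0$. Then $(e_1,e_3,e_5)$ is $(5,10,1)$, $(3,-2,-1)$ or $(1,-2,1)$. Both sides equal $40\pm16y$, $24\pm16y$ or $16\pm8y$, respectively. ∎

---

**Lemma 4: Let $[u]=\{v:|v\cdot s|\equiv|u\cdot s|\}$. Every connected component of $[u]$ contains a balanced vector. If $|u_i|+|u_j|\ge\frac12\|u\|$ for some $i\ne j$, then $[u]$ is infinite.**

*Proof:* Suppose that $v\ge0$ and that $v_i+v_j$ is at least the sum of the other coordinates. Add $t$ to both $v_i$ and $v_j$, keeping this inequality true. Where $s_i\ne s_j$, the value of $v\cdot s$ does not change. Where $s_i=s_j$, we have $|v\cdot s|=s_i(v\cdot s)$ both before and after. So $|v\cdot s|$ changes by the quadratic function $t(1+s_is_j)$. After flipping spins, taking all $t>0$ proves the second statement.

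The set $[u]$ is closed, so each of its components contains a vector $v$ of least norm. Flip spins so that $v\ge0$, and suppose that $v$ is not balanced. If its two largest coordinates are positive, a small negative $t$ lowers the norm within the component. Otherwise $v$ has only one nonzero coordinate. Then $|v\cdot s|$ is constant and we can shrink $v$. Both cases contradict minimality. ∎

---

For a function $G$, let $\partial_{ij}G=\frac14\sum_{s_i,s_j}s_is_jG$, which is a function of the remaining spins. If $G$ has degree at most 2, then $\partial_{ij}G$ is a constant, namely the coefficient of $s_is_j$.

Put $R=\sum_{k\ne i,j}u_ks_k$ and $z_+=\max(z,0)$. The identity $|R+z|+|R-z|=2\max(|R|,|z|)$ gives

$$\partial_{ij}|u\cdot s|=\operatorname{sgn}(u_iu_j)\,t^u_{ij},\qquad t^u_{ij}=\min\Big\{|u_i|,\ |u_j|,\ \tfrac12\big(|u_i|+|u_j|-|R|\big)_+\Big\}.\tag{3}$$

The function $t^u_{ij}$ is nonnegative. If $u$ is balanced, it vanishes when the remaining spins agree with the signs of $u$.

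**Lemma 5: Let $u,v$ be balanced, let $\epsilon=\pm1$, and suppose that $Q=|u\cdot s|+\epsilon|v\cdot s|$ has degree at most 2. Then $u$ and $v$ have the same support. If $\epsilon u_iu_jv_iv_j<0$, then $t^u_{ij}=t^v_{ij}$ everywhere and $Q$ has no term $s_is_j$.**

*Proof:* Suppose $u_i\ne0=v_i$. For each $j\neq i$, the function $t^u_{ij}$ is constant, and therefore zero. So, with $R'=\sum_{k\ne i}u_ks_k$, the difference $|R'+u_i|-|R'-u_i|$ does not depend on any spin. It is odd in $R'$, so it is zero, which forces $R'=0$ everywhere. Then $u$ has exactly one nonzero coordinate and is not balanced, a contradiction. The same argument applies with $u$ and $v$ exchanged.

If $\epsilon u_iu_jv_iv_j<0$, the constant $\partial_{ij}Q$ equals $\pm(t^u_{ij}-t^v_{ij})$. Both $t^u_{ij}$ and $t^v_{ij}$ have minimum 0, so the constant is 0. ∎

---

In the setting of Lemma 5 we use the following notation. Discard the spins outside the common support, and flip spins so that all $u_i>0$. Let $P=\{i:v_i>0\}$ and $N=\{j:v_j<0\}$. Let $x$ and $y$ be the spins indexed by $P$ and $N$. Then

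$$u\cdot s=X+Y,\qquad v\cdot s=X'-Y',$$

where $X,X'$ are linear forms in $x$ and $Y,Y'$ are linear forms in $y$, all with positive coefficients. Let $A,B,A',B'$ be the values of $X,Y,X',Y'$ at the all-ones vector $\mathbf1$. Replacing $v$ by $-v$ exchanges $P$ and $N$.

**Lemma 6: Let $u,v$ be balanced with at least six nonzero coordinates, and suppose that $Q=|u\cdot s|+|v\cdot s|$ has degree at most 2. Then $P$ and $N$ are nonempty. After exchanging them if necessary, the form $Z=(X+X')/2$ satisfies:**

- **(a) $B=B'\le\min(A,A')$ and $Q=2\max(|Z|,|Y|)$.**
- **(b) Where $|Z|\le B$, we have $X=Z$.**
- **(c) Where $|Z|\ge B$, we have $|X|\ge B$, and $X$ has the sign of $Z$.**

*Proof:* Suppose $P$ or $N$ is empty. Then every $t^u_{ij}$ and $t^v_{ij}$ vanishes at $\mathbf1$, so the even function $Q$ is constant. But flipping one spin of $\mathbf1$ lowers $Q$. So both sets are nonempty.

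By Lemma 5, $Q$ has no terms $x_iy_j$, so it is even in $y$. Let $\mu(p,q)=\operatorname{sgn}(pq)\min(|p|,|q|)$, so that $|p+q|=\max(|p|,|q|)+\mu(p,q)$. The parts of $Q$ that are odd and even in $y$ give

$$\mu(X,Y)=\mu(X',Y'),\qquad Q=\max(|X|,|Y|)+\max(|X'|,|Y'|).\tag{4}$$

In particular, $\min(A,B)=\min(A',B')$. Call this number $m$.

We claim that $B=B'=m$ or $A=A'=m$. If not, then after exchanging $P$ and $N$ if necessary, we have $B=A'=m$ and $A,B'>m$. Setting $y=\mathbf1$ in Eq. 4 gives $\mu(X,m)=X'$.

Suppose $|P|\ge2$, and flip one spin $x_i$ of $\mathbf1$. There $|X'|<m$, so $X=X'$, which says $u_i-v_i=(A-m)/2$. Summing over $i\in P$ gives $|P|=2$. Thus $|P|\le2$, and setting $x=\mathbf1$ shows in the same way that $|N|\le2$. This contradicts $|P|+|N|\ge6$ and proves the claim.

So we may assume $B=B'=m$. Setting $x=\mathbf1$ in Eq. 4 gives $Y=Y'$, and setting $y=\mathbf1$ gives $\mu(X,B)=\mu(X',B)$. So at each $x$ there are two possibilities. Either $X=X'$ and $|X|<B$, or $X$ and $X'$ have the same sign and both have absolute value at least $B$. This gives (b) and (c), and together with Eq. 4 it gives (a). ∎

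---

**Lemma 7: Let $r\ge5$, let $(w_1,\dots,w_r,B)$ be a balanced vector with positive entries, and suppose that $\max(|w\cdot x|,B)$ has degree at most 2. Then, up to relabeling, one of the following holds:**

- **(i) $w_1=w_2=w_3+\dots+w_r=B$.**
- **(ii) $r=5$ and $w_1=\dots=w_5=B/2$.**

*Proof:* Put $w(S)=\sum_{i\in S}w_i$, $W=\sum_iw_i$ and $h=(W-B)/2$. Balance says that $w_i\le h$ and $w_i+w_j\le W-h$. Let $S$ be the set of negative spins of $x$, and define

$$\varphi(S)=\tfrac12\big(W-\max(|w\cdot x|,B)\big)=\min\{w(S),\ W-w(S),\ h\}.$$

This function is even, has degree at most 2, and vanishes at $S=\emptyset$. Hence $\varphi(S)=\sum_{i\in S,\,j\notin S}\gamma_{ij}$ for some real numbers $\gamma_{ij}=\gamma_{ji}$.

By balance, $\varphi(\{i\})=w_i$ and $\varphi(\{i,j\})=\min(w_i+w_j,h)$. Therefore

$$2\gamma_{ij}=(w_i+w_j-h)_+,\qquad\sum_{j\ne i}\gamma_{ij}=w_i,\tag{5}$$

$$\varphi(\{i,j,l\})=w_i+w_j+w_l-2(\gamma_{ij}+\gamma_{il}+\gamma_{jl})\le h.\tag{6}$$

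Call $i$ and $j$ adjacent if $\gamma_{ij}>0$.

*Suppose that some $j\neq l$ are not adjacent.* Let $i$ be adjacent to $j$. If $i$ were not adjacent to $l$, Eq. 6 would read $h+w_l\le h$. So $i$ is adjacent to both. Then Eq. 6 reads $2h-w_i\le h$, and hence $w_i=h$.

Conversely, an index of weight $h$ is adjacent to all the others. So the neighbors of $j$ are exactly the indices of weight $h$. Each of them contributes $w_j/2$ to the sum for $j$ in Eq. 5, so there are exactly two, say 1 and 2. The sum for index 1 now gives $h=h/2+(w_3+\dots+w_r)/2$. Thus $w_3+\dots+w_r=h$, $W=3h$ and $B=h$, which is (i).

*Suppose that all pairs are adjacent.* Eq. 5 becomes $(r-4)w_i=(r-1)h-W$, so the $w_i$ are all equal. Scale them to 1. Then $h=2-2/(r-1)<2$.

On a triple, $\varphi$ equals $3h-3$ by Eq. 6, and it equals $\min(3,r-3,h)=h$ by definition. So $h=3/2$, $r=5$ and $B=2$, which is (ii). ∎

---

*Proof of Theorem 1:* Lemmas 1–3 prove sufficiency. For necessity, Lemma 4 provides balanced $u,v$ with $F\equiv-|u\cdot s|$ and $-F\equiv-|v\cdot s|$. Then $Q=|u\cdot s|+|v\cdot s|$ has degree at most 2. If the common support has at most five elements, we are in case 1. Otherwise we apply Lemma 6 and write $Z=w\cdot x$.

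*Suppose $|N|\ge2$.* Choose $y$ with $|Y|<B$. Since $Q$ has no terms $x_iy_j$, the difference $Q(x,\mathbf1)-Q(x,y)$ does not depend on $x$. By (a), it is zero at $x=\mathbf1$, and it is positive wherever $|Z|<B$. So $|Z|\ge B$ everywhere. It follows that $|Z|=Q/2$ has degree at most 2, and by (c) that $|u\cdot s|=\operatorname{sgn}(Z)\,(u\cdot s)$.

If $|P|\le3$, then $\operatorname{sgn}Z$ is a single spin or the majority of three spins. If $|P|\ge4$, then $|Z|$ is not constant, so some $t^w_{ij}$ is a positive constant. The corresponding $|R|$ in Eq. 3 is not constant, so it can never exceed $|w_i-w_j|$. One weight is then at least the sum of all the others, and $\operatorname{sgn}Z$ is a single spin.

A single spin gives $F\equiv0$, and a majority of three gives case 2 by Lemma 2.

*Suppose $|N|=1$,* so that $Y=By$. The vector $(w,B)$ is the average of two positive balanced vectors, so it is balanced. By (a), Lemma 7 applies.

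In alternative (i), if $x_1=x_2$ then $x_1Z\ge B$, so $x_1(u\cdot s)\ge0$ by (c). If $x_1\ne x_2$ then $|Z|\le B$, so $y(u\cdot s)\ge0$ by (b). Hence $|u\cdot s|$ is $u\cdot s$ times the majority of $x_1,x_2,y$, and Lemma 2 gives case 2.

In alternative (ii), statement (b) gives $X=Z$ on the points with $e_1(x)=\pm1$. These points span $\mathbb R^5$, so $u\cdot s=\frac B2(e_1(x)+2y)$. Lemma 3 gives case 3. ∎

---

For cubic functions, no assumption about $-f$ is needed.

**Corollary 1: A function of degree at most 3 can be quadratized with 1 auxiliary variable if and only if every two of its nonzero cubic terms share two variables.**

*Proof:* The super-quadratic monomials of $F$ are the $s_0s_is_js_k$ for which $b_ib_jb_k$ is a term of $f$. Flipping $s_0$ negates all of them. So if $F$ satisfies Eq. 1 for some vector, then so does $-F$, and Theorem 1 applies. Nonzero functions in case 3 have degree 6. In cases 1 and 2, any two quartic monomials share three spins, so any two cubic terms of $f$ share two variables.

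Conversely, suppose the triples pairwise share two variables but have no pair common to all. Then they include, say, $123$, $124$ and $134$, and so they all lie in $\{1,2,3,4\}$. Thus Lemma 1 or Lemma 2 always applies. ∎

**Corollary 2: Let $\mathcal H$ be a set of monomials of degree at least 3. All linear combinations of $\mathcal H$ can be quadratized with 1 auxiliary variable if and only if $\mathcal H$ involves at most 4 variables, or consists of cubic monomials with a common pair of variables.**

*Proof:* Sufficiency follows from Lemmas 1 and 2. The functions in Theorem 1 form a finite union of linear subspaces, one for each case and each choice of spins and flips. A real vector space contained in such a union is contained in one of its members, so this holds for the span of $\mathcal H$.

The function $F$ of the monomial $\prod_{i\in S}b_i$ contains every even monomial in the spins indexed by $S\cup\{0\}$.

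- Case 3 is impossible, because it contains a monomial of degree 6 but only 10 of the 15 quartic monomials that divide it.
- In case 1, all the sets $S\cup\{0\}$ lie in one set of five indices.
- In case 2, every $S$ has size 3, and $S\cup\{0\}$ contains $i,j,k$. At least two of these three indices are nonzero. ∎

---

*Proof of Theorem 2:* The last statement is part of Lemma 4. So assume the strict inequalities.

It is enough to show that the only balanced vectors in $[u]$ are $\pm u$. Indeed, all vectors near $\pm u$ are balanced, so these two points are then isolated in $[u]$. By Lemma 4, $[u]$ has no other components.

Let $v\in[u]$ be balanced, and let $Q=|u\cdot s|-|v\cdot s|$, with coefficient $q_{ij}$ on $s_is_j$. We use the notation introduced after Lemma 5. If $N$ is empty, then $Q$ is constant by Lemma 5, and comparing $\mathbf1$ with its neighbors gives $v=u$. If $P$ is empty, the same argument gives $v=-u$.

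Suppose that both are nonempty. By Lemma 5 and Eq. 3,

$$t^u_{ii'}=t^v_{ii'}\quad(i,i'\in P),\qquad q_{ij}=t^u_{ij}+t^v_{ij}\quad(i\in P,\ j\in N).\tag{7}$$

*Step 1: $A=B$ and $A'=B'$.* Suppose $A'>B'$. Since $v$ is balanced, $|P|\ge2$. At $s=\mathbf1$ all the functions $t^u$ vanish. So Eq. 7 gives $|A'-B'-v_i-v_{i'}|\ge v_i+v_{i'}$ for distinct $i,i'\in P$. As $A'>B'$, this implies $A'-B'\ge2v_i$ for every $i\in P$.

Eq. 3 now shows that $t^v_{ij}$ vanishes at $\mathbf1$ for all $i\in P$ and $j\in N$. Hence $q_{ij}=0$, and so $t^u_{ij}=0$ everywhere for these pairs. Then $|X+Y|$ is a function of $x$ plus a function of $y$. At the four points $(\pm\mathbf1,\pm\mathbf1)$ this gives $A+B=|A-B|$, which is false.

This argument used only that $u$ and $v$ are balanced. Exchanging $P$ with $N$, and $u$ with $v$, completes the step.

*Step 2: a contradiction.* Since $A=B=\frac12\|u\|$, the strict inequalities give $|P|,|N|\ge3$. Evaluating Eq. 7 at $(\mathbf1,-\mathbf1)$ and at $(\mathbf1,\mathbf1)$ gives

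$$q_{ij}=\min(u_i,u_j)=\min(|v_i|,|v_j|)\qquad(i\in P,\ j\in N).$$

Also, $Q(\mathbf1,y)=A-A'+Y+Y'$ and $Q(x,\mathbf1)=B-B'+X+X'$. Therefore

$$\sum_{i\in P}q_{ij}=u_j+|v_j|\quad(j\in N),\qquad\sum_{j\in N}q_{ij}=u_i+|v_i|\quad(i\in P).$$

These relations are symmetric in $u$ and $|v|$, and in $P$ and $N$. So we may assume that the smallest of all the numbers $u_l,|v_l|$ is $m=u_j$ with $j\in N$.

Then $q_{ij}=m$ for all $i\in P$, so $|v_j|=(|P|-1)m>m$. This forces $|v_i|=m$ for all $i\in P$. Consequently

$$B'\ge(|P|-1)m+(|N|-1)m>|P|\,m=A',$$

which contradicts Step 1. ∎

---

*Proof of Theorem 3:* Write $f=(1-b_5)f_0+b_5f_1$, where $f_0$ and $f_1$ depend on $b_1,\dots,b_4$. By Lemma 1, $f_k=Q_k+\min(0,\ell_k)$ with $Q_k$ quadratic and $\ell_k$ affine. If $M$ bounds both $|\ell_0|$ and $|\ell_1|$, then

$$f=\min_{b_{a_1}}b_{a_1}(\ell_0+Mb_5)+\min_{b_{a_2}}b_{a_2}\big(\ell_1+M(1-b_5)\big)+Q_0+b_5(Q_1-Q_0).$$

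The remaining super-quadratic terms are cubic and contain $b_5$. Those that also contain $b_1$ take one auxiliary variable by Lemma 2. The others involve only $b_2,\dots,b_5$, so they take one more by Lemma 1. ∎

## III. Examples

### A. 2-term, 5-variable, degree-3 function

For all nonzero $\alpha$ and $\beta$, the function

$$\alpha\,b_1b_2b_3+\beta\,b_1b_4b_5$$

needs exactly 2 auxiliary variables. One for each term is enough, and Corollary 1 gives the lower bound.

*Previous state-of-the-art.* Counting parameters [9] gives no obstruction, because one auxiliary variable supplies six parameters and there are only two coefficients.

### B. 6-term, 5-variable, degree-5 function

The exceptional function is

$$f=b_1b_2b_3b_4+b_1b_2b_3b_5+b_1b_2b_4b_5+b_1b_3b_4b_5+b_2b_3b_4b_5-2b_1b_2b_3b_4b_5.$$

It takes the values $0,0,0,0,1,3$ as $\sigma=b_1+\dots+b_5$ runs from 0 to 5. Therefore

$$-f=\min_{b_a}b_a(7-2\sigma),\qquad f=\tfrac12(\sigma-2)(\sigma-3)+\min_{b_a}b_a(2\sigma-3).$$

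*Previous state-of-the-art.* Identities of this kind are familiar from the quadratization of positive monomials and symmetric functions [8,10]. The new information is that this one is isolated. By Theorem 1, it is the only function outside cases 1 and 2 that allows both signs, up to scaling, symmetry and quadratic terms.

### C. 15-term, 5-variable, degree-4 function

Dattani and Chau [7] consider a function that contains every cubic and quartic term in 5 variables.

*Comparison.* Their method and the method of pairwise covers each use 5 auxiliary variables. Theorem 3 uses 4, for any coefficients, and it also allows a term of degree 5.

## IV. Discussion

### A. Non-uniqueness

Dattani and Chau asked whether 4-variable functions have 1-auxiliary quadratizations other than the ones they found. By Eq. 2 and Theorem 2, the quadratization is unique, up to flipping $b_a$, exactly when all the sums $c_i+c_j$ in Lemma 1 are positive. This can fail only when two of the $|c_i|$ are equal. So for almost all 4-variable functions there is no alternative formula, and the coefficients cannot be reduced while keeping 1 auxiliary variable.

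For instance, their first example contains the block

$$b_1b_2b_3b_4+b_1b_2b_3+b_1b_2b_4+2b_1b_3b_4+3b_2b_3b_4.$$

Its coupling vector is $\frac14(9,6,7,8,8)$. Since $9+8<19$, its quadratization is unique.

### B. More than one auxiliary variable

Corollary 1 determines the cost of splitting the terms of a cubic function into groups and giving each group one auxiliary variable. It is the least number of groups within which all terms pairwise share two variables. This is not a lower bound for quadratizations in which several auxiliary variables cooperate.

For 5-variable functions, two auxiliary variables supply 13 parameters for 16 super-quadratic coefficients. By the counting argument of [9], almost all such functions need at least 3. With Theorem 3, the worst case is therefore 3 or 4. We have not been able to decide which.
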